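# WHAT THE EXPONENTIAL IS WORTH: EXACT SOFTMAX COUNTING AT POLYLOGARITHMIC COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Without masking or positional encodings, softmax transformers recognize counting properties that averaging hard attention (AHAT) cannot. This separation assumes exact real arithmetic, where a decision may rest on an exact tie or an arbitrarily small output. We bound the advantage for every such network. At any fixed depth, with arbitrary real parameters and no margin assumption, the decisions on all words of length at most $n$ are the signs of one integer polynomial in the counts, with degree and coefficient length $(\log n)^{O(1)}$. Two simulations follow. First, one uniform-attention layer with a ReLU readout of polylogarithmic size reproduces all these decisions using $O(\log n)$-bit arithmetic. The scale is correct: for the known two-layer softmax example, AHAT needs size $\Omega((\log n)^{1/3})$. Second, a fixed AHAT with polynomially bounded integer positional encodings reproduces the decisions at all lengths simultaneously, and its number of layers is an absolute constant. Approximating the exponential cannot give these bounds, since substituting a polynomial into a given network can require degree $n-2$. Instead, we enclose the decision boundary in regions where some integer polynomial has absolute value below one, and recurse on dimension. The argument is unconditional and applies to every set definable in the real exponential field.

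## 1 INTRODUCTION

Counting properties are a setting in which hard and soft attention can be compared exactly. Sälzer et al. (2026) show that unmasked AHAT without positional encodings recognizes precisely the Boolean combinations of polynomial inequalities in the token counts. Anonymous (2026) shows that softmax goes further. For counts $x,y,z$ of three letters and $n=x+y+z$, two softmax layers decide

$$x>z\exp\left(\frac{y}{n+1}\right),\tag{1}$$

and no finite list of polynomial tests does. That paper also proves that a polynomial substituted for the exponential in this network needs growing degree to preserve its decisions. It leaves the effect of finite precision open.

These results show that softmax has an advantage. How large can the advantage be for an arbitrary network?

Numerical approximation answers this question only for outputs that stay away from zero. A general network offers no such guarantee. Real parameters can make nonzero outputs smaller than any prescribed function of the length. Identities such as $e^{s+t}=e^se^t$ can produce exact ties on large families of inputs. Even with rational parameters, a tie in a deep network is an equation between nested exponentials, and the known general decision procedure for such statements assumes Schanuel's conjecture (Macintyre & Wilkie, 1996). To our knowledge, the best exact simulation available without a margin has been a table of all count vectors, whose size is polynomial in $n$.

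We reduce this cost to a power of $\log n$ without estimating any margin. The proof constructs a few integer polynomials such that, at each point of the decision boundary, one of them has absolute value below one. At a count vector, each of them takes an integer value. If none vanishes there, the polynomials separate that vector from the boundary and its label can be read off. Otherwise the vector lies on an algebraic hypersurface, where we repeat the construction with one dimension fewer. Ties and near-ties need no separate treatment.

**Contributions.** All results concern unmasked networks. The simulated network has no positional encodings.

- **Exact decisions have short descriptions.** For any fixed softmax network, one integer polynomial of polylogarithmic degree and coefficient length gives every decision up to length $n$. The bound is uniform in the real parameters and allows layer normalization, GELU and unbounded scores (Theorem 1). It follows from a theorem on integer points of sets defined with exponentials (Theorem 2).
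- **Substitution cannot achieve this.** There is a two-layer network for (1) in which any decision-preserving polynomial replacement of $e^u$ has degree at least $n-2$ (Proposition 3).
- **Hard attention costs $(\log n)^{\Theta(1)}$.** Uniform attention with polylogarithmic size and logarithmic precision preserves every decision up to length $n$. For (1), AHAT needs size $\Omega((\log n)^{1/3})$ even with exact arithmetic (Theorem 4).
- **Positional encodings remove the separation.** Every softmax counting property is recognized at all lengths by a fixed AHAT whose encoding of position $i$ consists of integers of size $O(i^2)$ (Theorem 5).

## 2 Setting

We use the input conventions of Anonymous (2026). The alphabet $\Sigma$ has $m$ letters, and an end marker is appended to each word. The *count vector* $v\in\mathbb N^m$ lists the occurrences of each letter, so the length is $|v|=\sum_\sigma v_\sigma$. A *type* is a letter or the marker. Each position starts with the embedding of its type. Logarithms in size bounds have base two.

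A head scores every pair of positions by the inner product of a query and a key. A *softmax* head averages values with weights proportional to the exponentials of the scores. An *average-hard* head averages the values at the positions of maximum score. When all scores are equal, both give *uniform* attention. After each layer, a common map updates each position from its state and its head outputs. A word is accepted when the scalar readout at the marker is positive. The empty word is rejected.

In a *ReLU network*, queries, keys and values are affine, and the updates and readout are composed of affine maps and ReLUs. Its *size* is its total number of heads and ReLU units. An *AHAT* is a ReLU network with average-hard heads.

Our upper bounds simulate a larger class. A *general network* may mix both kinds of head. Its pointwise maps are finite loop-free programs using real parameters, arithmetic including division, square roots, $\exp$, $\ln$, $\operatorname{erf}$, and branching on signs. Arithmetic is exact, and each operation must be defined on actual inputs. This covers ReLU, GELU, SiLU, gating and layer normalization. It also covers scaling scores by $n$ or $\ln n$, since uniform attention supplies $1/(n+1)$. An *architecture* is a general network with its parameter values left unspecified. Positional encodings appear only in the simulating network of Section 5.

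A *sign condition* has the form $P>0$, $P=0$ or $P<0$. An *integer description* of a set is a disjunction of conjunctions of sign conditions on integer polynomials. Its *size* is its length in bits, with each polynomial written densely.

## 3 Exact decisions have short polynomial descriptions

### 3.1 One polynomial for all inputs up to a given length

**Theorem 1 (Polynomial description without a margin).** *For every architecture there is a constant $C$ with the following property. For every choice of real parameters and every $n\ge2$, there is a polynomial $Q\in\mathbb Z[v_1,\dots,v_m]$, with degree and coefficient bit length at most $C(\log n)^C$, such that for all count vectors with $|v|\le n$,*

$$Q(v)\ge1\ \text{ if the network accepts},\qquad Q(v)\le-1\ \text{ if it rejects}.$$

Positions of the same type have the same state in every layer (Sälzer et al., 2026). The network therefore performs a fixed number of scalar operations on $v$. Naming the intermediate results expresses acceptance as membership in a set

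$$X=\{v\in\mathbb R^m:\ \exists\,\xi\in\mathbb R^k\ \ \Psi(v,\xi)\},\tag{2}$$

where $\Psi$ is a Boolean combination of sign conditions on real polynomials in $v$, $\xi_i$, $e^{\xi_i}$ and $\operatorname{erf}\xi_i$. We call (2) an *exponential set*. Its *shape* consists of $m$, $k$, and the number and degrees of the polynomials. Network parameters affect only the coefficients.

**Theorem 2 (Integer points of exponential sets).** *Let $X\subseteq\mathbb R^m$ be an exponential set. For every $N\ge2$, there is a set $S$ with an integer description of size at most $C(\log N)^C$ such that*

$$X\cap\{0,\dots,N\}^m\ \subseteq\ S\ \subseteq\ X.$$

*The constant $C$ depends only on the shape of $X$.*

Thus $S$ and $X$ have the same points in the grid. The rational approximation method of Beigel et al. (1995) merges the tests defining $S$ into one polynomial, which gives Theorem 1. Appendix A contains both proofs.

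Every set definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$ has the form (2) (Wilkie, 1996). Iterated sums and products of integers have constant-depth threshold circuits of polynomial size (Hesse et al., 2002). Hence the natural-number solutions of any fixed formula of the real exponential field, written in binary, form a language in nonuniform $\mathsf{TC}^0$.

### 3.2 Integer polynomials as barriers

Rescale the box $[0,N]^m$ to the unit cube. The boundary of $X$ has dimension at most $m-1$. A lemma of Binyamini et al. (2024) covers it, up to distance $2^{-r}$, by $r^{O(1)}$ smooth charts whose first $r$ derivatives are bounded.

A polynomial of degree below $d$ in each variable has $d^m$ coefficients. Its restriction to a chart has at most $r^{m-1}$ Taylor coefficients of order below $r$. When $d^m$ exceeds a constant multiple of $r^{m-1}$, the pigeonhole principle supplies a nonzero integer polynomial of magnitude $2^{-\Omega(r)}$ on a small piece of the chart. Returning to count coordinates and clearing denominators costs a factor $N^{md}$. Since $r$ may grow faster than $d$, polylogarithmic values suffice. We obtain integer polynomials $P_1,\dots,P_s$ with

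$$\operatorname{bd}X\cap[0,N]^m\ \subseteq\ \bigcup_{i=1}^s\{|P_i|<1\}.\tag{3}$$

Now divide the box into connected algebraic cells on which all $P_i$ and $P_i\pm1$ have constant sign. Consider an open cell containing an integer point. No $P_i$ vanishes in that cell, so each has absolute value at least one at the integer point, and hence throughout the cell. By (3), the cell avoids the boundary of $X$. One bit records the label of all its points.

Every other cell projects injectively to $m-1$ of the coordinates, and integer points project to integer points. We recurse on the projection of its intersection with $X$. That set is more complicated than $X$, but the number of charts depends only polynomially on its degree. After $m$ rounds, the description is still polylogarithmic.

### 3.3 Why substitution does not suffice

Anonymous (2026) studies a more restrictive operation: keep the network and replace each weight $e^u$ by a positive polynomial $P(u)$. The two-layer network there first computes $u=y/(n+1)$. It then gives score $u$ to the third letter and zero to all other types, with values $1$ and $-1$ on the first and third letters. After substitution, its output is

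$$o(\rho)=\frac{x-z\rho}{x+y+1+z\rho},\qquad\rho=\frac{P(u)}{P(0)}.$$

One extra head makes substitution far more expensive without changing the recognized property.

**Proposition 3 (Substitution can require linear degree).** *There is a two-layer softmax ReLU network with integer parameters that recognizes (1) and has the following property. If $n\ge11$, and replacing $e^u$ by a polynomial $P>0$ on $[0,2]$ preserves all its decisions at length $n$, then $\deg P\ge n-2$.*

*Proof.* Add a copy of the second-layer head with every score increased by one. Its output is $o(\rho')$, where $\rho'=P(u+1)/P(1)$. Use the readout $\operatorname{ReLU}(o(\rho))+|o(\rho)-o(\rho')|$. With exponential weights, $\rho=\rho'=e^u$, so the network recognizes (1).

The triples $(1,y,n-1-y)$ with $1\le y\le n-2$ must be rejected. Since $o$ is strictly decreasing in $\rho$ when $z\ge1$, rejection forces $\rho=\rho'$. Thus $P(1)P(u)-P(0)P(u+1)$ has $n-2$ distinct zeros.

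If $\deg P<n-2$, this polynomial vanishes identically. Its leading coefficient gives $P(0)=P(1)$, so $P$ is periodic and therefore constant. The network then tests $x>z$ and accepts $(3,n-5,2)$. For $n\ge11$, this triple has $u\ge1/2$ and violates (1). ∎

## 4 Hard attention at polylogarithmic cost

Allowing a new network changes the picture. The next theorem determines, up to the exponent, the worst-case size needed to replace softmax by hard attention on bounded lengths.

**Theorem 4 (Size and precision).**

*(a) For every general network and every $n\ge2$, there is a ReLU network with one uniform-attention layer and $(\log n)^{O(1)}$ parameters that makes the same decisions on all words of length at most $n$. The bound depends only on the original architecture. The attention outputs may be rounded to $3\lceil\log(n+1)\rceil+4$ fractional bits, after which all arithmetic is exact on $O(\log n)$-bit numbers.*

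*(b) An AHAT that agrees with (1) on all words of length $n$ has size $\Omega((\log n)^{1/3})$, even with real parameters and exact arithmetic. A real polynomial whose sign determines those labels has degree $\Omega(\sqrt{\log n/\log\log n})$.*

For (a), uniform attention supplies the token frequencies. The readout recovers the binary digits of the counts and evaluates the polynomial of Theorem 1. The resulting network is both an AHAT and a softmax network. Its precision does not depend on the depth, parameters or margins of the original. Exact real arithmetic therefore saves at most polylogarithmic size over logarithmic precision.

For (b), an AHAT of size $s$ makes its decisions from the signs of $2^{O(s)}$ polynomials of degree $O(s)$. One of these must follow the curve defined by (1) to accuracy $O(1/n)$ at many points. A finite-difference argument, extending the one Anonymous (2026) uses for substitution, limits how closely an algebraic curve can do so. Appendix B proves both parts.

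## 5 Positional encodings remove the separation

Theorem 4 lets the network grow with length. The growing description can instead be stored in the positions. A *positional encoding* is a map $\pi:\mathbb N\to\mathbb Z^c$ whose value at $i$ is appended to the initial state at position $i$. It depends on neither the word nor its length.

**Theorem 5 (One hard-attention network for all lengths).** *For every general network, there is an unmasked AHAT with rational parameters and a positional encoding satisfying $\|\pi(i)\|_\infty\le4i^2+1$ that makes the same decision on every word. Its number of layers is an absolute constant. Apart from the encoding and a correction in the readout for finitely many short words, it depends only on the alphabet.*

A table cannot prove this. The encodings up to position $n$ contain $O(n\log n)$ bits, whereas an arbitrary counting property has $\Theta(n^m)$ labels up to length $n$. For $m\ge2$, most counting properties cannot be stored in this way.

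Theorem 1 makes the softmax properties fit. For lengths in $[2^k,2^{k+1})$, it yields a constant-depth threshold circuit of size $k^{O(1)}$. We place its gates and wires at positions in $[2^{k-1},2^k)$, all of which are present at those lengths. Hard attention extracts the digits of the counts and evaluates the circuit. Appendix C lists the layers.

## 6 Related work

**Hard attention, softmax, and counting.** The AHAT characterization and the reduction to types are due to Sälzer et al. (2026). Property (1), its nonsemialgebraicity, and the $(1-o(1))\log n/\log\log n$ lower bound for substitution in its two-layer network are due to Anonymous (2026). Our upper bounds cover all unmasked networks in that setting, and our lower bound allows the AHAT to be redesigned at each length. Yang et al. (2026) simulate in the opposite direction, from hard to soft attention. Appendix C uses two known devices: quadratic scores to select a position (Barceló et al., 2024), and circuits laid out over positions (Merrill & Sabharwal, 2023; London & Kanade, 2025).

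**Precision and real parameters.** Threshold circuits simulate transformers whose arithmetic is already rounded (Merrill & Sabharwal, 2023), and approximate exact softmax outputs to exponentially small error (Chiang, 2025). Neither statement determines the sign of an exact output near zero. Chakrabarti et al. (2026) prove tradeoffs between precision and expressivity. Maass (1997) removes real weights without a margin from piecewise polynomial networks, a class that excludes the exponential. Definability is known to bound the VC dimension of networks with exponentials (Karpinski & Macintyre, 1997; Kratsios et al., 2026). Such bounds limit the number of labelings, but do not provide a small circuit for any one of them.

**Integer points on definable sets.** Trapping integer points on auxiliary hypersurfaces goes back to Bombieri & Pila (1989) and Pila & Wilkie (2006). Wilkie (2015) constructs the hypersurfaces by a pigeonhole argument, as we do. Habegger (2018) treats points near definable sets, and Brisebarre & Hanrot (2026) compute integer points near transcendental curves.

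The closest results are the proofs of Wilkie's conjecture (Binyamini & Novikov, 2017; Binyamini et al., 2024; see also Binyamini et al., 2026). Binyamini et al. (2024) cover the rational points of bounded height by polylogarithmically many *blocks*, which are connected regular pieces of semialgebraic sets of the same dimension. Blocks may have transcendental boundaries. In particular, a connected open decision region is already a single block, so this cover does not help decide membership in it. We use their parametrization lemma as stated. The additional step is to apply it to the boundary and use the auxiliary polynomials as barriers. This yields pieces that are themselves semialgebraic, with short integer coefficients.

## 7 Conclusion

A fixed unmasked softmax network can recognize a counting property with no polynomial description, but its decisions up to length $n$ always have one of polylogarithmic size. Hard attention can store that description in a growing readout or in positional encodings. Logarithmic precision then suffices, whatever the margins of the original network.

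The simulations are nonuniform. This is unavoidable for real parameters, since $x>\theta y$ is undecidable for noncomputable $\theta>0$. Our exponent depends on the architecture, and we do not know whether it must. Causal masking lies outside the proof because it destroys the reduction to finitely many states. We also do not settle whether degree $O(\log n/\log\log n)$ suffices for substitution in the particular network of Anonymous (2026).

## A INTEGER POINTS OF EXPONENTIAL SETS

This appendix proves Theorems 1 and 2. We write $\operatorname{poly}_F$ for a polynomial bound whose degree and coefficients depend only on $F$.

### A.1 Cited tools

A *Pfaffian chain* on an open box is a sequence of analytic functions $f_1,\dots,f_t$ in which each first partial derivative of $f_i$ is a polynomial in the coordinates and $f_1,\dots,f_i$. It is *restricted* if the box is bounded and the functions are analytic near its closure.

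The sets definable from restricted Pfaffian chains form an o-minimal structure. It is a union of classes $\Omega_{F,D}$, increasing in the *format* $F$ and the *degree* $D$. Members of $\Omega_{F,D}$ have ambient dimension at most $F$. We use the following properties (Binyamini & Vorobjov, 2022; Binyamini et al., 2024, Sections 1–3).

**(F1) Basic sets.** The zero set of a real polynomial $P$ in $k$ variables lies in $\Omega_{k,\deg P}$. Consider also a subset of a box defined by sign conditions on polynomials in the coordinates and a restricted chain. Its format and degree are bounded in terms of the dimension, the chain length, and the number and degrees of all polynomials involved. These bounds do not depend on the coefficients or on the box.

**(F2) Logical operations.** Apply to $s$ sets in $\Omega_{F,D}$ a first-order formula of nesting depth $O_F(1)$, allowing conjunctions and disjunctions of any arity. The resulting set has format $O_F(1)$ and degree $\operatorname{poly}_F(D,s)$.

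**(F3) Charts** (Binyamini et al., 2024, Lemma 2). Let $Y\subseteq[0,1]^m$ lie in $\Omega_{F,D}$ and have dimension $\mu$. For $r\in\mathbb N$ and $\varepsilon>0$, there are $\operatorname{poly}_F(D,r,|\log\varepsilon|)$ maps $\phi:(0,1)^\mu\to Y$ of class $C^r$ with two properties. All partial derivatives of their coordinates through order $r$ have absolute value at most one. Every point of $Y$ is within $\varepsilon$, in the maximum norm, of some image.

In any o-minimal structure, the boundary $\operatorname{bd}X=\overline X\setminus\operatorname{int}X$ of a definable $X\subseteq\mathbb R^m$ has dimension less than $m$ (van den Dries, 1998, Chapter 4). We also use cylindrical algebraic decomposition in fixed dimension (Collins, 1975; Basu et al., 2006, Chapters 5 and 11).

**(F4) Algebraic cells.** Given integer polynomials in $m$ variables of total size $s$, there is a partition of $\mathbb R^m$ into connected cells on which each polynomial has constant sign. The cells have integer descriptions of total size $\operatorname{poly}_m(s)$. Each cell is either open or is mapped injectively by deleting one suitable coordinate.

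The last assertion holds because, on a cylindrical cell that is not open, some coordinate is a function of the preceding ones.

### A.2 Constructing the barriers

**Lemma 6 (Barrier polynomials).** *Let $m\ge1$ and $N\ge2$ be integers, and let $Y\subseteq[0,N]^m$ lie in $\Omega_{F,D}$ with $\dim Y<m$. There is a family of nonzero integer polynomials, of total size $\operatorname{poly}_F(D,\log N)$, such that at every point of $Y$ some member has absolute value less than one.*

*Proof.* Assume $Y$ is nonempty. Put

$$\ell=\lceil\log N\rceil,\qquad d=3(14m\ell)^{m-1},\qquad k=7md\ell.$$

These choices give

$$d^m=3(2k)^{m-1},\qquad 2d^m\le2^k,\qquad 5md^{m+1}N^{md}<2^k.\tag{4}$$

For the last inequality, the logarithm of the left side is at most $3m+(m+1)d+md\ell\le6md\ell$. The middle inequality follows from the last.

By (F1) and (F2), the set $Y/N$ has format $O_F(1)$ and degree $\operatorname{poly}_F(D)$. Apply (F3) to it with $r=2k$ and $\varepsilon=2^{-2k}$. Add unused arguments so that every chart has domain $(0,1)^{m-1}$, which is a point if $m=1$. Divide each domain into $(m^2d)^{m-1}$ cubes of side $1/(m^2d)$. We construct one polynomial for each chart $\phi$ and each cube. If $t_0$ is the center of the cube, every $t$ in it satisfies $\|t-t_0\|_1\le1/(md)$.

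*Taylor estimate.* Let $R(u)=\sum_\alpha c_\alpha u^\alpha$, where $\alpha\in\{0,\dots,d-1\}^m$. The function $\phi^\alpha$ is a product of at most $md$ coordinates of $\phi$. The product rule therefore gives $|\partial^\beta\phi^\alpha|\le(md)^{|\beta|}$ for $|\beta|\le2k$. For $|\beta|<2k$, define the linear form

$$\lambda_\beta(c)=(md)^{-|\beta|}\,\partial^\beta(R\circ\phi)(t_0).$$

There are at most $(2k)^{m-1}$ such forms, and $|\lambda_\beta(c)|\le\|c\|_1$. Taylor's theorem gives, throughout the cube,

$$|R(\phi(t))|\le e\max_\beta|\lambda_\beta(c)|+\frac{\|c\|_1}{(2k)!}.\tag{5}$$

*Choice of coefficients.* More than $2^{kd^m}$ vectors $c$ have all entries in $\{0,\dots,2^k\}$. On these vectors, each $\lambda_\beta$ takes values in an interval of length $2d^m2^k\le2^{2k}$. Divide that interval into $2^{3k}$ equal parts. The number of combinations of parts is at most

$$2^{3k(2k)^{m-1}}=2^{kd^m}.$$

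Two vectors therefore give the same combination. Their difference defines a nonzero integer polynomial $R$ with $|c_\alpha|\le2^k$ and $|\lambda_\beta(c)|\le2^{-k}$. Since $(2k)!\ge2^{2k}$, equation (5) gives $|R(\phi(t))|\le(e+d^m)2^{-k}$.

*Passing to nearby points.* On $[0,1]^m$, the polynomial $R$ has Lipschitz constant at most $md^{m+1}2^k$ for the maximum norm. At any point of $[0,1]^m$ within $\varepsilon$ of the image of the cube,

$$|R|\le(e+d^m+md^{m+1})2^{-k}\le5md^{m+1}2^{-k}<N^{-md},$$

by (4). Set $P(v)=N^{md}R(v/N)$. This is a nonzero integer polynomial of degree at most $md$, with coefficients of $O(k)$ bits. It satisfies $|P|<1$ at the corresponding points of $Y$. Taking all charts and cubes covers $Y$ and gives the size bound. ∎

### A.3 Induction on dimension

**Lemma 7.** *Let $X\subseteq\mathbb R^m$ lie in $\Omega_{F,D}$, and let $N\ge2$. There is a set $S\subseteq X$ containing $X\cap\{0,\dots,N\}^m$ with an integer description of size $\operatorname{poly}_F(D,\log N)$.*

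*Proof.* We induct on $m$, for all formats and degrees at once. For $m=0$, the description is a truth value.

For $m\ge1$, put $Y=\operatorname{bd}X\cap[0,N]^m$. Its dimension is less than $m$. Closure and interior are first-order definable, so $Y$ has format $O_F(1)$ and degree $\operatorname{poly}_F(D)$. Let $P_1,\dots,P_s$ be the polynomials supplied by Lemma 6. Apply (F4) to

$$P_i,\quad P_i-1,\quad P_i+1,\quad v_j,\quad v_j-N.$$

Discard the cells that contain no point of $\{0,\dots,N\}^m$. Each remaining cell $Z$ lies in $[0,N]^m$. We define a set $S_Z\subseteq X\cap Z$ containing all grid points of $X\cap Z$.

Suppose first that $Z$ is open, and choose a grid point $a\in Z$. A nonzero polynomial cannot vanish on an open set, so the constant sign of $P_i$ on $Z$ is nonzero. The integer $P_i(a)$ is thus at least $1$ or at most $-1$. Since $P_i\pm1$ also have constant signs, $|P_i|\ge1$ throughout $Z$. This holds for every $i$, so $Z$ does not meet $Y$, and hence does not meet $\operatorname{bd}X$. Being connected, $Z$ is contained in $X$ or disjoint from it. Set $S_Z=Z$ or $S_Z=\varnothing$ accordingly.

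Suppose next that $Z$ is not open. Choose a coordinate deletion $p:\mathbb R^m\to\mathbb R^{m-1}$ that is injective on $Z$. A condition $P>0$ can be written as $\exists t\,(t^2P=1)$. Facts (F1) and (F2) therefore show that

$$X'=p(X\cap Z)$$

has format $O_F(1)$ and degree $\operatorname{poly}_F(D,\log N)$. The induction hypothesis gives $S'\subseteq X'$ containing the grid points of $X'$. Set $S_Z=Z\cap p^{-1}(S')$. Every grid point of $X\cap Z$ projects to a grid point of $X'$, so it lies in $S_Z$. Conversely, if $v\in S_Z$, then $p(v)=p(v')$ for some $v'\in X\cap Z$. Injectivity gives $v=v'\in X$.

Let $S$ be the union of the sets $S_Z$. Expanding the conjunction of two integer descriptions increases their size polynomially. The number of cells and the size of each $S_Z$ are therefore $\operatorname{poly}_F(D,\log N)$, as required. ∎

*Proof of Theorem 2.* We restrict to a box, as in Binyamini et al. (2024, Corollary 1). Choose one witness $\xi$ in (2) for each point of the finite set $X\cap\{0,\dots,N\}^m$. Take $B>N$ larger than the absolute values of all their coordinates. Let $X_B$ be defined by (2) with $(v,\xi)$ restricted to $(-B,B)^{m+k}$. Then $X_B\subseteq X$, and the two sets have the same grid points.

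The functions $e^{\xi_i}$, $e^{-\xi_i^2}$ and $\operatorname{erf}\xi_i$ form a restricted Pfaffian chain on this box. By (F1) and (F2), the format and degree of $X_B$ are bounded in terms of the shape of $X$ alone. In particular, they do not depend on $B$. Apply Lemma 7 to $X_B$. ∎

### A.4 Merging the tests

The following is the argument of Beigel et al. (1995), with coefficient sizes recorded.

**Lemma 8.** *If $S\subseteq\mathbb R^m$ has an integer description of size $s$, there is an integer polynomial $Q$ of size $\operatorname{poly}_m(s,\log N)$ such that, on $\{0,\dots,N\}^m$, $Q\ge1$ inside $S$ and $Q\le-1$ outside it.*

*Proof.* At integer points, $P=0$ is equivalent to $1-P^2>0$, and $P>0$ is equivalent to $2P-1>0$. We may thus assume that every condition has the form $A>0$, where $1\le|A|\le2^b$ on the grid and $b=\operatorname{poly}_m(s,\log N)$. There are at most $s$ occurrences of conditions. Take the least $h$ with $9^h>2s$, and define

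$$w(t)=\prod_{j=0}^b(t+2^j)^{2h},\qquad g(t)=\frac{w(t)}{w(t)+w(-t)}.$$

The denominator is positive on $\mathbb R$. Moreover, $0\le g\le1$ and $g(-t)=1-g(t)$.

For $1\le t\le2^b$, every ratio $|t-2^j|/(t+2^j)$ is at most one, and some ratio is at most $1/3$. Hence $w(-t)/w(t)\le9^{-h}$. It follows that $g(A(v))$ is within $9^{-h}$ of the truth value of $A(v)>0$.

Let $G$ be the sum, over the conjunctions, of the products of their factors $g(A)$. All factors lie in $[0,1]$, so $G(v)$ differs from the number of satisfied conjunctions by at most $s9^{-h}<1/2$. Thus $2G-1$ is positive at grid points inside $S$ and negative at the others. Multiply it by the product of all denominators to obtain $Q$. Its degree and coefficient length are polynomial in $s$ and $b$, and its nonzero integer values have magnitude at least one. ∎

### A.5 From networks to exponential sets

*Proof of Theorem 1.* Positions of the same type start in the same state and attend to the same collection of states. By induction, they agree in every layer. Give the marker multiplicity one. A softmax head at type $\sigma$ returns

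$$\frac{\sum_\tau v_\tau e^{s_{\sigma\tau}}V_\tau}{\sum_\tau v_\tau e^{s_{\sigma\tau}}},$$

where $\tau$ ranges over the types present, $s_{\sigma\tau}$ is the score, and $V_\tau$ is the value. An average-hard head returns $\sum_{\tau\in A}v_\tau V_\tau/\sum_{\tau\in A}v_\tau$, where $A$ is the set of present types with maximum score.

Form a finite disjunction over the nonempty set of letters present, the maximizing sets, and the outcomes of all branches. Within each case, introduce a variable for every intermediate scalar. Assert the defining equations, the conditions selecting that case, and positivity of the readout. Quotients and square roots have polynomial defining conditions, and $\xi=\ln\xi'$ is expressed by $e^\xi=\xi'$.

The result is an exponential set whose points in $\mathbb N^m$ are exactly the accepted count vectors. Its shape is bounded in terms of the architecture. Theorem 2 and Lemma 8, with $N=n$, complete the proof. ∎

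## B SIZE AND PRECISION WITHOUT POSITIONAL ENCODINGS

### B.1 The upper bound

*Proof of Theorem 4(a).* Put $\ell=\lceil\log(n+1)\rceil$ and $b=2\ell+2$. For an input with counts $v$, let $L=|v|+1\le2^\ell$. Uniform attention returns the frequency $p_\tau=v_\tau/L$ of every type, including the marker. Let $\widetilde p_\tau$ be its rounding to $3\ell+4$ fractional bits.

The fractional part of $2^bp_\tau$ lies in $[0,1-2^{-\ell}]$, and $2^b|\widetilde p_\tau-p_\tau|\le2^{-\ell-2}$. Consequently,

$$t=2^b\widetilde p_\tau+2^{-\ell-1}$$

has integer part $a_\tau=\lfloor2^bp_\tau\rfloor$ and is at distance at least $2^{-\ell-2}$ from every integer. For $j=b,b-1,\dots,0$, compute

$$\beta_j=\operatorname{ReLU}\big(2^{\ell+2}(t-2^j)\big)-\operatorname{ReLU}\big(2^{\ell+2}(t-2^j)-1\big),$$

and replace $t$ by $t-2^j\beta_j$. The distance bound makes each $\beta_j$ exactly zero or one. These are the binary digits of $a_\tau$. Every number used has $O(\ell)$ bits.

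For the marker, $a=\lfloor2^b/L\rfloor$ satisfies $0\le2^b/a-L<L/a\le1/4$. Rounding $2^b/a$ therefore recovers $L$. Rounding $La_\tau/2^b$ then recovers $v_\tau$. A Boolean circuit of size $(\log n)^{O(1)}$ performs these steps and evaluates the sign of the polynomial in Theorem 1. Implement negation by $1-\beta$ and conjunction by $\operatorname{ReLU}(\beta+\beta'-1)$. The readout is the resulting bit. ∎

### B.2 Polynomial tests for the exponential property

**Lemma 9.** *Let $M,d\ge1$. Suppose the signs of $M$ real polynomials of degree at most $d$ determine the label (1) on all positive integer triples with $x+y+z=n$. Then $\log n=O(d^2\log(2Md))$, with an absolute constant.*

*Proof.* Put $K=(d+1)^2$. We may assume $n\ge100MK$, since otherwise the conclusion is immediate. Discard any polynomial that vanishes identically on the plane $x+y+z=n$.

*A polynomial that follows the curve.* Fix an integer $1\le y\le n/2$ and put $u=y/(n+1)$. The triple is accepted exactly when

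$$z<B:=\frac{n-y}{1+e^u},$$

and $n/6\le B\le(n-y)/2$. The choices $z=\lceil B\rceil-1$ and $z=\lceil B\rceil$ give positive triples with different labels. Some polynomial therefore vanishes on the segment between them, at a value $z_*$ with $|z_*-B|\le1$. The ratio $\rho_*=(n-y-z_*)/z_*$ satisfies

$$|\rho_*-e^u|=\frac{(1+e^u)|B-z_*|}{z_*}\le\frac{21}{n}.$$

In particular, $\rho_*\in[0,2]$. A single polynomial $P$ serves at least $n/(3M)$ values of $y$.

Substitute $y=(n+1)u$, $z=(n-y)/(1+\rho)$ and $x=\rho z$ into $P$, and multiply by $(1+\rho)^d$. This gives a polynomial $R(u,\rho)$ of degree at most $d$ in each variable. It is nonzero because the substitution covers an open part of the plane. Scale it so that the absolute values of its coefficients sum to one. By the mean value theorem,

$$f(u):=R(u,e^u)=\sum_{j=0}^dr_j(u)e^{ju}$$

has magnitude at most $\eta=21d2^d/n$ at $n/(3M)$ or more points $y/(n+1)\in[0,1/2]$.

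*An interval of small values.* A nonzero function $\sum_{j=0}^dq_j(u)e^{ju}$ with $\deg q_j\le d$ has fewer than $K$ real zeros, by the usual induction with Rolle's theorem. If $f$ is nonconstant, apply this to $f\pm\eta$. Whether or not $f$ is constant, $\{u\in[0,1/2]:|f(u)|\le\eta\}$ is a union of at most $2K$ intervals. One of them has length at least

$$\frac{n/(6MK)-1}{n+1}\ge\frac1{7MK}.$$

Let $u_0$ be its left endpoint and put $h=1/(7MK^2)$. Then $|f(u_0+ih)|\le\eta$ for $0\le i\le K$.

*Recovering the coefficients.* Let $T$ shift the argument by $h$, and fix $j\in\{0,\dots,d\}$. With products over $i\in\{0,\dots,d\}\setminus\{j\}$,

$$\prod_{i\ne j}(T-e^{ih})^{d+1}f=e^{ju}\widetilde r_j,\qquad\widetilde r_j=\prod_{i\ne j}(e^{jh}T-e^{ih})^{d+1}r_j.$$

The operator has order $d(d+1)$, and $e^{dh}\le2$. Hence $|\widetilde r_j|\le3^K\eta$ at $u_0,u_0+h,\dots,u_0+dh$. By Lagrange interpolation, the absolute values of the coefficients of $\widetilde r_j$ sum to at most $(d+1)(2/h)^d3^K\eta$.

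On polynomials of degree at most $d$, use the norm $\|r\|=\sum_k8^k|r^{(k)}(0)|$. It lies between the sum of the absolute coefficients and $8^dd!$ times that sum. Differentiation has operator norm at most $1/8$, so $\|T-1\|\le e^{h/8}-1\le h/4$. For $i\ne j$,

$$\|(e^{jh}T-e^{ih})r\|\ge\big(|e^{jh}-e^{ih}|-e^{jh}\|T-1\|\big)\|r\|\ge\frac h2\|r\|.$$

Thus $\|r_j\|\le(2/h)^K\|\widetilde r_j\|$. Summing over $j$ and using the normalization of $R$ gives

$$1\le K\,8^dd!\,(2/h)^{K+d}\,3^K\cdot\frac{21d2^d}{n}.$$

Taking logarithms yields $\log n=O(K\log(1/h))$, as claimed. ∎

### B.3 The lower bound for hard attention

*Proof of Theorem 4(b).* Consider an AHAT of size at most $s$, where $s\ge1$, on positive triples. There are four types. A *branch pattern* specifies, at each type, the active branch of every ReLU and the maximizing set of every head. There are at most $2^{16s}$ patterns.

Let $\Delta$ be the product of $\sum_{\tau\in A}v_\tau$ over the 15 nonempty sets $A$ of types. It is positive on our inputs. Fix a pattern. After $j$ layers containing heads, every state coordinate is a polynomial of degree at most $15j$ divided by $\Delta^j$. This follows by induction from the average-hard formula in Appendix A.5.

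The signs of the ReLU inputs, score differences and readout are therefore signs of polynomials of degree at most $30s$. Each ReLU contributes four tests and each head at most 24, so a pattern has at most $25s$ tests including the readout. Collect these polynomials over all patterns. Two inputs that give them the same signs follow the same branches and receive the same label.

Lemma 9 with $M=2^{O(s)}$ and $d=30s$ gives $\log n=O(s^3)$. The assertion about a single polynomial is the case $M=1$. ∎

## C A FIXED HARD-ATTENTION NETWORK

This appendix proves Theorem 5. Number the positions $0,\dots,n$, with the marker at $n$.

### C.1 Circuits and encodings

For each $k$, take the polynomial of Theorem 1 for lengths up to $2^{k+1}$. Its sign can be computed by forming the monomials, adding the positive and negative terms separately, and comparing the sums. Each step has polynomial-size threshold circuits of constant depth (Hesse et al., 2002). We obtain a circuit $\mathcal C_k$ on the $(k+1)$-bit counts, with size $k^{O(1)}$ and depth at most an absolute constant $L_0$.

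By adding constant inputs, we may assume that every gate is a majority gate of odd fan-in, that wires may negate, and that the only constant is zero. Choose $k_0\ge1$ so that, for all $k\ge k_0$, the nodes and wires of $\mathcal C_k$ can be assigned distinct positions in $[2^{k-1},2^k)$. The encoding at position $i$ contains:

- the numbers $i$ and $i^2$, and $s_i=\mathbf 1\{i=0\}$;
- a number $B_i$ and indicators $e_{i,\sigma}$, where the input node for bit $b$ of $v_\sigma$ has $B_i=2^b$ and $e_{i,\sigma}=1$;
- for a wire, its source position $a_i$, its target position $t_i$, the square $t_i^2$, and a negation flag $\nu_i$;
- a flag $\gamma_i$ marking majority gates;
- the position $\omega_i$ of the output of $\mathcal C_k$, when $2^k\le i<2^{k+1}$ and $k\ge k_0$.

Unspecified entries are zero, except that $B_i$ defaults to one. Every entry is an integer of magnitude at most $4i^2+1$.

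### C.2 Extracting the digits

In all scores below, $i$ is the querying position and $j$ is the attended position. Each score is an inner product of affine functions of their states. All updates retain the encoding.

The first layer uses uniform attention to compute $p_\sigma=v_\sigma/(n+1)$ and $q=1/(n+1)$. The second uses score $2p_\sigma j-qj^2$ and value $j$. The unique maximizer is $j=v_\sigma$, so every position obtains the counts.

The third layer has one head for each letter and each $B\in\{B_i,2B_i\}$, with value $j$ and score

$$(2v_\sigma-B+1)j-Bj^2.$$

The real maximizer differs from $\lfloor v_\sigma/B\rfloor$ by at most $(B-1)/(2B)<1/2$. The head therefore returns $\lfloor v_\sigma/B\rfloor$. Initialize

$$c_i=\sum_\sigma\operatorname{ReLU}\left(\left\lfloor\frac{v_\sigma}{B_i}\right\rfloor-2\left\lfloor\frac{v_\sigma}{2B_i}\right\rfloor+e_{i,\sigma}-1\right).$$

Each input node now holds its bit, and every other position holds zero.

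### C.3 Evaluating the circuit

Suppose $2^k\le n<2^{k+1}$ with $k\ge k_0$, so all positions of $\mathcal C_k$ are present. Repeat the following three layers $L_0$ times.

1. Use score $2a_ij-j^2$ and value $c_j$. From the head output $o$, store $d_i=|o-\nu_i|$. Each wire of $\mathcal C_k$ now holds the value of its source, negated if required.
2. Use score $2it_j-t_j^2$ and value $d_j$. At a gate $i$ of $\mathcal C_k$, the maximizers are exactly its incoming wires. Store their mean $\mu_i$, which differs from $1/2$ because the fan-in is odd.
3. Use score $(\mu_i-1/2)s_j$ and value $s_j$. The output $o$ is one if $\mu_i>1/2$ and zero if $\mu_i<1/2$. Replace $c_i$ by $\operatorname{ReLU}(c_i-\gamma_i)+\operatorname{ReLU}(o+\gamma_i-1)$. This updates the gates and preserves the inputs and constants.

On every input, all $c_i$ remain in $[0,1]$. The nodes of $\mathcal C_k$ always hold bits and do not depend on the values held by other circuits. After $r$ rounds, its nodes of depth at most $r$ are correct. A final layer with score $2\omega_ij-j^2$ and value $c_j$ brings its output $c$ to the marker. The readout $c-1/2$ is correct at every length $n\ge2^{k_0}$.

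For each of the finitely many count vectors $a$ with $|a|<2^{k_0}$, add

$$\pm\operatorname{ReLU}(1-\|v-a\|_1)$$

to the readout, using the positive sign exactly when $a$ is accepted. At integer inputs this term has magnitude one for $v=a$ and vanishes otherwise. Since $c\in[0,1]$, it sets the label of $a$ correctly and changes no other label. The network has $3L_0+4$ layers and agrees with the original on every word. ∎
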